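# On a short proof of the limit equations for robust regression with scaled Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Karoui, Bean, Bickel, Lim, and Yu predicted that, for scaled Gaussian predictors and $p/n\to\kappa\in(0,1)$, the error of a regression *M*-estimate has a deterministic limit described by two equations. We give a short, self-contained proof. It applies to every finite, nonlinear convex loss for which the equations have a positive solution. We assume that the errors and scales have a limiting empirical distribution and satisfy one second-moment condition, and we exclude one degenerate noiseless case. The same argument shows that the solution is unique, and that it exists if, for instance, the loss has a unique minimizer and the limiting error distribution has no atoms. The main step is a finite-sample density bound obtained by symmetry. After it, Chebyshev's inequality is the only tail estimate needed.

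robust regression | proximal mapping | random subspaces | circular cones

Huber (1) extended the classical theory of *M*-estimates to problems in which the number of predictors $p$ grows slowly with the sample size $n$. Forty years later, El Karoui et al. (2) described what happens when $p$ is proportional to $n$. Their Result 1 says that the norm of the estimation error converges, and that the limit solves a system involving the proximal mapping of the loss $\rho$. Their derivation is heuristic and leaves the regularity conditions unspecified.

Several proofs are now available. El Karoui (3, 4) justified the leave-one-out calculation for smooth losses, with a ridge penalty or strong convexity. His work allows non-Gaussian predictors, which we do not consider. Donoho and Montanari (5) treated strongly convex losses and unscaled Gaussian predictors by approximate message passing. Asgari et al. (6) treat smooth losses with the Kac–Rice formula and random matrix theory.

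The simplest general route we know has two stages. Thrampoulidis et al. (7), building on Gordon (8) and Stojnic (9), use Gaussian comparison to reach a scalar min–max problem, and prove convergence when that problem has a unique minimizer. Bellec and Koriyama (10) then establish existence and uniqueness, for Lipschitz losses and unscaled predictors, through a variational problem in Hilbert space.

The proof given here replaces both stages. We show that (*i*) after smoothing the loss, a combination of the fitted values and the scores has density $\mathrm O(\sqrt n)$ on a sphere, so that its coordinates look Gaussian; (*ii*) the two equations are the normalizations of the two parts of this vector; and (*iii*) monotonicity of $\rho'$ identifies the limit. No comparison theorem, minimax theorem, exponential concentration inequality, or eigenvalue bound is used.

The geometric tools come from conic integral geometry, which Amelunxen et al. (11) applied to phase transitions. Averaging over the rotations that preserve the span of a face is a device from proofs of the kinematic formula (12, 13). Our constant is a known intrinsic volume of a circular cone (11), which we recompute by the method of McCoy and Tropp (14). A population version of that cone is the constraint set in ref. 10. What we believe to be new is Lemma 1 and the proof built on it.

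*Main Results* gives the statements, *Examples* checks the hypotheses for common losses, and *Derivation* contains the proofs.

## Main Results

Let $\rho:\mathbb R\to\mathbb R$ be convex and not affine. Let $X_i=\lambda_i\mathcal X_i$, where $\lambda_i\ne0$ and the $\mathcal X_i$ are i.i.d. $\mathcal N(0,\mathrm{Id}_p)$, independent of $\{(\epsilon_i,\lambda_i)\}_{i=1}^n$. We study

$$\hat\beta=\operatorname{argmin}_{\beta\in\mathbb R^p}\sum_{i=1}^n\rho(\epsilon_i-X_i^\top\beta).\tag{1}$$

Let $\mathcal X$ be the matrix with rows $\mathcal X_i^\top$, and put $f_i(s)=\rho(\epsilon_i+\lambda_is)$. Then $v=-\mathcal X\hat\beta$ minimizes $\sum_if_i(v_i)$ over the range of $\mathcal X$, which is a uniformly distributed subspace. Our main tool concerns problems of this form.

**Lemma 1.** *Let $F:\mathbb R^n\to\mathbb R$ be differentiable and strongly convex, with $\nabla F(0)\neq0$. Let $L$ be a uniformly distributed subspace of dimension $p$, where $0<p<n$. Let $v$ minimize $F$ on $L$, put $w=\nabla F(v)\in L^\perp$, and define*

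$$r_n=\frac{\|v\|}{\sqrt{n-p}},\qquad b_n=\frac{\|w\|}{\sqrt p},\qquad z=\frac v{r_n}+\frac w{b_n}.\tag{2}$$

*Then $z$ has density at most $1/\nu_{n,p}$ with respect to the uniform distribution on the sphere of radius $\sqrt n$. The constant does not depend on $F$, and $\nu_{n,p}\sim[4\pi\kappa(1-\kappa)n]^{-1/2}$ when $p/n\to\kappa\in(0,1)$.*

Write $\operatorname{prox}_c(\rho)(x)=\operatorname{argmin}_y\{\rho(y)+(x-y)^2/(2c)\}$ and

$$u(\epsilon,\lambda)=\lambda^{-1}\left[\operatorname{prox}_{\lambda^2}(\rho)(\epsilon)-\epsilon\right].$$

The pairs $(\epsilon_i,\lambda_i)$ may be dependent and may vary with $n$. Our regularity conditions are as follows.

- **A1.** Their empirical distribution converges weakly, in probability, to the law of a pair $(\epsilon,\lambda)$ with $\lambda\ne0$ almost surely (a.s.).
- **A2.** $n^{-1}\sum_iu(\epsilon_i,\lambda_i)^2\to\mathbf E\,u(\epsilon,\lambda)^2<\infty$ in probability.
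- **A3.** If $\epsilon$ is constant, then $\rho$ fails to be affine on at least one side of that constant.

**Result 1.** *Assume A1–A3 and $p/n\to\kappa\in(0,1)$. Let $\hat z_\epsilon=\epsilon+\lambda rZ$, with $Z\sim\mathcal N(0,1)$ independent of $(\epsilon,\lambda)$. Consider the following system in $(r,c)\in(0,\infty)^2$:*

$$\begin{cases}\mathbf E\left([\operatorname{prox}_{c\lambda^2}(\rho)]'(\hat z_\epsilon)\right)=1-\kappa,\\[3pt] \mathbf E\left(\lambda^{-2}[\hat z_\epsilon-\operatorname{prox}_{c\lambda^2}(\rho)(\hat z_\epsilon)]^2\right)=\kappa r^2.\end{cases}\tag{S1}$$

*(i) If the system has a solution $(r,c)$, it has no other. In that case $\hat\beta$ exists and is unique with probability tending to 1, and $\|\hat\beta\|\to r$ in probability.*

*(ii) The system has a solution if $\rho$ has a unique minimizer $m$, $\mathbf P(\epsilon\ne m)>0$, and*

$$\mathbf E\operatorname{dist}\big(Z,\ t\lambda\,\partial\rho(\epsilon)\big)^2>1-\kappa\quad\text{for all }t>0.\tag{3}$$

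The number $r$ is the $r_\rho(\kappa)$ of ref. 2. Condition **3** is adapted from ref. 10, where it rules out exact recovery. It is automatic if $\rho$ is differentiable or $\epsilon$ has no atoms: the set in it is then a single point independent of $Z$, so the expectation is at least 1.

For i.i.d. pairs, A1 is automatic and A2 says only that $\mathbf Eu^2<\infty$. We will see that **S1** has no solution unless this holds, so part (*i*) then imposes no additional moment condition.

Ref. 2 writes the left sides of **S1** as limits of averages over $i$. We check below that the two forms agree when A2 holds in $L^1$, as it does for i.i.d. or stationary ergodic pairs with $\mathbf Eu^2<\infty$.

When $\lambda_i^2=1$, the signs of the $\lambda_i$ can be absorbed into the $\mathcal X_i$, and we obtain the following.

**Corollary 1 (Gaussian Predictors).** *Let $\lambda_i^2=1$ and $p/n\to\kappa\in(0,1)$. Let the errors be i.i.d. and nonconstant, with $\mathbf E\,u(\epsilon,1)^2<\infty$. Suppose that $\rho$ has a unique minimizer and is a.s. differentiable at $\epsilon$. With $\hat z_\epsilon=\epsilon+rZ$, the system*

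$$\mathbf E\left([\operatorname{prox}_c(\rho)]'(\hat z_\epsilon)\right)=1-\kappa,\qquad \mathbf E\left([\hat z_\epsilon-\operatorname{prox}_c(\rho)(\hat z_\epsilon)]^2\right)=\kappa r^2\tag{S2}$$

*has exactly one positive solution, and $\|\hat\beta\|\to r$ in probability.*

## Examples

In this section the pairs $(\epsilon_i,\lambda_i)$ are i.i.d. and $\epsilon$ has no atoms. For a loss with a unique minimizer, both parts of Result 1 then apply as soon as $\mathbf Eu^2<\infty$.

**Least Squares.** For $\rho(x)=x^2/2$, we have $|u|=|\lambda\epsilon|/(1+\lambda^2)\le|\epsilon|/2$. Finite error variance therefore suffices, whatever the tails of $\lambda$. When $\lambda^2=1$, the solution is the familiar $c=\kappa/(1-\kappa)$, $r^2=c\,\mathbf E\epsilon^2$.

**Median Regression (LAD).** For $\rho(x)=|x|$, we have $|u|=\min(|\lambda|,|\epsilon/\lambda|)$. It suffices that either $\mathbf E\lambda^2$ or $\mathbf E|\epsilon|$ be finite. With Gaussian predictors, this includes Gaussian, double-exponential, and Cauchy errors.

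**Other Objective Functions.** For Lipschitz losses, such as the Huber and quantile losses, $|u|\le|\lambda|\operatorname{Lip}(\rho)$. For $|x|^q$ with $q\ge1$, $|u|\le|\epsilon/\lambda|$. Thus every loss discussed in ref. 2 is covered. Losses without a unique minimizer, such as the logistic loss, are covered by part (*i*) whenever **S1** is solvable.

**Further Remarks.** Solvability cannot be dropped altogether. For increasing losses $\hat\beta$ may fail to exist, and for LAD with many zero errors it may equal 0 (10).

If $\mathcal X_i\sim\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular and the responses are $X_i^\top\beta_0+\epsilon_i$, a change of variables turns the conclusion into $\|\Sigma^{1/2}(\hat\beta-\beta_0)\|\to r$.

## Derivation

We first prove Lemma 1. We then put **S1** in a symmetric form, pass to the limit for a slightly smoothed loss, and remove the smoothing.

**Comparison with a Circular Cone.** In Lemma 1, $v$ and $w$ are a.s. nonzero. Indeed, $v=0$ puts the fixed nonzero vector $\nabla F(0)$ in $L^\perp$, and $w=0$ puts the nonzero global minimizer of $F$ in $L$. Choose $\alpha\in(0,\pi/2)$ with $\sin^2\alpha=p/n$, so that

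$$\xi(L):=\frac z{\sqrt n}=\cos\alpha\,\frac v{\|v\|}+\sin\alpha\,\frac w{\|w\|}$$

is a unit vector.

Fix a unit vector $e$, and let $C_\alpha=\{x:\langle x,e\rangle\ge\|x\|\cos\alpha\}$. For small $\delta>0$, choose a polyhedral cone $K$ with $C_{\alpha-\delta}\subset K\subset C_\alpha$. Its dual

$$K^*=\{y:\langle x,y\rangle\ge0\text{ for all }x\in K\}$$

is contained in $C_{\pi/2-\alpha+\delta}$. For a face $\Phi$ of $K$ with linear span $M$, put $\Phi^*=K^*\cap M^\perp$. Let $\gamma_\Phi$ be the product of the standard Gaussian measures of $\Phi$ in $M$ and of $\Phi^*$ in $M^\perp$. Set $\nu_k(K)=\sum_{\dim\Phi=k}\gamma_\Phi$.

Let $Q$ be a uniformly distributed orthogonal matrix, and let $S$ be a closed subset of the unit sphere. For a $p$-dimensional face $\Phi$, let $(v,w)$ be the pair associated with the subspace $QM$, and define the event

$$E_\Phi=\{Q^\top v\in\operatorname{relint}\Phi,\quad Q^\top w\in\Phi^*,\quad\xi(QM)\in S\}.$$

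We make three observations.

1. *$\mathbf P(E_\Phi)=\gamma_\Phi\,\mathbf P(\xi(L)\in S)$.* Multiply $Q$ on the right by an independent uniform element of $O(M)\times O(M^\perp)$. This preserves the law of $Q$ and leaves $QM$, $v$, and $w$ unchanged. Hence, given $QM$, the directions of $Q^\top v$ and $Q^\top w$ are independent and uniform in $M$ and $M^\perp$.

2. *The events $E_\Phi$ are disjoint.* On $E_\Phi$, every $x\in QK$ satisfies $\langle w,x-v\rangle=\langle w,x\rangle\ge0$. So $v$ is the unique minimizer of $F$ on $QK$. That point lies in the relative interior of only one face.

3. *On $E_\Phi$, the axis $Qe$ is within $\sqrt{2\delta}$ of $S$.* The inclusions for $K$ and $K^*$ give
$$\langle\xi(QM),Qe\rangle\ge\cos^2\alpha+\sin\alpha\sin(\alpha-\delta)\ge1-\delta.$$

Summing over the $p$-dimensional faces gives

$$\boxed{\ \nu_p(K)\,\mathbf P(\xi(L)\in S)\le\mathbf P\big(\operatorname{dist}(Qe,S)\le\sqrt{2\delta}\,\big).\ }\tag{4}$$

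As $\delta\to0$ with $n$ fixed, the right side tends to the uniform measure of $S$. It remains to find the limit of $\nu_p(K)$.

**Evaluation of the Constant.** For $g\in\mathbb R^n$, let $x$ be the length of its projection on $K$, and let $y$ be its distance to $K$. Then $x^2+y^2=\|g\|^2$. The points that project into $\operatorname{relint}\Phi$ form the orthogonal sum $\operatorname{relint}\Phi-\Phi^*$. Integrating face by face gives, for $t>0$,

$$(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-x^2/(2t^2)-y^2/2}\,dg=\sum_{k=0}^n\nu_k(K)\,t^k.$$

By dominated convergence, the left side tends to the same integral for $C_\alpha$ as $\delta\to0$.

In that integral, the regions $C_\alpha$ and $-C_\alpha^*$ contribute multiples of $t^n$ and $t^0$. Elsewhere, $(x,y)$ are Cartesian coordinates in the plane spanned by $e$ and $g$, and the distance from $g$ to the axis is $x\sin\alpha+y\cos\alpha$. Writing $\omega_k=2\pi^{k/2}/\Gamma(k/2)$, the remaining contribution is therefore

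$$\frac{\omega_{n-1}}{(2\pi)^{n/2}}\int_0^\infty\!\!\int_0^\infty(x\sin\alpha+y\cos\alpha)^{n-2}e^{-x^2/(2t^2)-y^2/2}\,dx\,dy.$$

Expand the power and use $\int_0^\infty x^{k-1}e^{-x^2/(2t^2)}dx=(2\pi)^{k/2}t^k/\omega_k$. For polynomials of degree at most $n$, pointwise convergence implies convergence of the coefficients. Hence

$$\nu_p(K)\longrightarrow\nu_{n,p}:=\binom{n-2}{p-1}\frac{\omega_{n-1}}{\omega_p\,\omega_{n-p}}\sin^{p-1}\!\alpha\,\cos^{n-p-1}\!\alpha.$$

Stirling's formula gives the stated asymptotics. The resulting bound from Eq. **4** extends from closed sets to Borel sets by inner regularity, which proves Lemma 1. ∎

**A Symmetric Form of the System.** Every subsequence has a further subsequence along which A1 and A2 hold a.s. By conditioning, we may therefore take the $(\epsilon_i,\lambda_i)$ to be deterministic.

Let $\mathcal C$ be the Polish space of finite convex functions on $\mathbb R$, with locally uniform convergence. The empirical law of the $f_i$ converges to the law of $f(s)=\rho(\epsilon+\lambda s)$. This function is a.s. nonconstant. By A3, with positive probability it fails to be affine on at least one side of 0.

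We use two elementary properties of subgradients. The first is monotonicity. The second is closedness:

**(C)** If $h_n\to h$ in $\mathcal C$, $s_n\to s$, and $t_n\in\partial h_n(s_n)$, then $t_n$ is bounded and its limit points lie in $\partial h(s)$.

Given $h\in\mathcal C$ and $r,b>0$, each real $z$ has a unique *splitting*

$$z=A+B,\qquad bB\in\partial h(rA),$$

namely $rA=\operatorname{prox}_{r/b}(h)(rz)$. This is the parametrization of Minty (15) and Moreau (16).

Let $u(h)=\operatorname{prox}_1(h)(0)$, so that $u(f)=u(\epsilon,\lambda)$. Since $-u\in\partial h(u)$, monotonicity gives $(s-u)(t+u)\ge0$ whenever $t\in\partial h(s)$. Consequently,

$$|u|\le\max(|s|,|t|),\qquad st\ge-|u|(|s|+|t|).\tag{5}$$

It also follows that $A-u/r$ and $B+u/b$ have the same sign, so

$$|A|+|B|\le|z|+2|u|(1/r+1/b).\tag{6}$$

These bounds, (C), and uniqueness show that the splitting is jointly continuous in $(z,h,r,b)$. In particular, $u$ is continuous.

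From now on, $(A,B)$ denotes the splitting of $Z$ for $(f,r,b)$, and $c=r/b$. A change of variables gives

$$rB=\lambda^{-1}[\hat z_\epsilon-\operatorname{prox}_{c\lambda^2}(\rho)(\hat z_\epsilon)],\qquad \frac{\partial A}{\partial Z}=[\operatorname{prox}_{c\lambda^2}(\rho)]'(\hat z_\epsilon).$$

By Gaussian integration by parts, **S1** says that $\mathbf E(ZA)=1-\kappa$ and $\mathbf EB^2=\kappa$. Since $\mathbf E(A+B)^2=1$, this is equivalent to

$$\boxed{\ \mathbf EA^2=1-\kappa,\qquad\mathbf EB^2=\kappa,\qquad\mathbf E(AB)=0.\ }\tag{7}$$

This also justifies the two remarks after Result 1. At a solution, Eq. **5** with $(s,t)=(rA,bB)$ gives $\mathbf Eu^2<\infty$. Further, $\mathbf E(ZA\mid f)$ and $\mathbf E(B^2\mid f)$ are continuous in $f$ and are $\mathrm O(1+u^2)$. So the averages of ref. 2 converge to the left sides of **S1** when A2 holds in $L^1$.

As $Z$ varies, $(rA,bB)$ runs continuously over the graph of $\partial f$, reaching $(s,t)$ at $Z=s/r+t/b$. Since $Z$ has full support and is independent of $f$, we obtain:

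**(G)** If $(rA,bB)$ lies a.s. in a closed set determined by $f$, then a.s. so does the whole graph of $\partial f$.

It follows that *at a solution of Eq.* **7**, *the product $AB$ takes both signs with positive probability*. Otherwise $AB=0$ a.s., and (G) would make $f$ constant.

If $0\in\partial f(0)$, monotonicity gives $AB\ge0$. Under the hypothesis of part (*i*) we therefore have

$$\mathbf P(0\notin\partial f(0))>0.\tag{8}$$

In part (*ii*), Eq. **8** is the assumption $\mathbf P(\epsilon\neq m)>0$.

**From the Density Bound to the System.** For $0<\tau\le1$, define

$$h^\tau(s)=\min_y\{h(y)+(s-y)^2/(2\tau)\}+\tau s^2/2.$$

This function is differentiable and strongly convex. The graph of its derivative is the image of the graph of $\partial h$ under the invertible linear map

$$(s,t)\mapsto\big(s+\tau t,\ t+\tau(s+\tau t)\big).\tag{9}$$

In particular, $(h^\tau)'(0)=0$ only if $0\in\partial h(0)$. Applying Eq. **5** to the image of $(u,-u)$ gives $|u(h^\tau)|\le|u(h)|$. Finally, $|h^\tau(s)-h(s)|\le\tau(s^2+t^2)/2$ for $t\in\partial h(s)$. Thus, if $\tau_n\to0$, the empirical law of the $f_i^{\tau_n}$ also converges to the law of $f$.

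Take $F(v)=\sum_if_i^{\tau_n}(v_i)$ and $L=\operatorname{range}(\mathcal X)$. By Eq. **8**, $\nabla F(0)\ne0$ for large $n$, so Lemma 1 applies.

**Lemma 2.** *Under the hypotheses of either part of Result 1, Eq.* **7** *has a unique solution $(r,b)\in(0,\infty)^2$. For every sequence $\tau_n\to0$ in $(0,1]$, the pair $(r_n,b_n)$ of Eq.* **2** *converges to it in probability.*

*Proof.* Let $\varphi$ be bounded and Lipschitz on $\mathbb R\times\mathcal C$, and consider $n^{-1}\sum_i\varphi(z_i,f_i^{\tau_n})$. Suppose first that $z$ is uniform on the sphere, say $z=\sqrt n\,g/\|g\|$ with $g$ standard Gaussian. Replacing $z$ by $g$ changes the average by at most $\operatorname{Lip}(\varphi)\,\big|1-\|g\|/\sqrt n\big|$. By Chebyshev's inequality, any fixed deviation from $\mathbf E\varphi(Z,f)$ then has probability $\mathrm O(1/n)$. For the actual $z$, Lemma 1 bounds this probability by $\mathrm O(n^{-1/2})$.

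Hence the empirical law of the $(z_i,f_i^{\tau_n})$ converges in probability to the law of $(Z,f)$. From any subsequence, extract one along which it converges a.s., and fix an outcome at which it converges. Let $(\bar r,\bar b)\in[0,\infty]^2$ be any limit point of the now deterministic sequence $(r_n,b_n)$. We show that it equals any given solution of Eq. **7**, and that in the setting of part (*ii*) it is a solution. These two claims prove the lemma.

The empirical laws of the triples $(v_i/r_n,\ w_i/b_n,\ f_i^{\tau_n})$ are tight. Apply the Prokhorov and Skorokhod theorems along a further subsequence on which $(r_n,b_n)\to(\bar r,\bar b)$. This represents those laws by random triples

$$(A_n,B_n,h_n)\to(\bar A,\bar B,f)\quad\text{a.s.},$$

where $Z=\bar A+\bar B$ is standard normal and independent of $f$. By construction, $b_nB_n=h_n'(r_nA_n)$. Moreover, Eq. **2** and $v\perp w$ give an exact finite-sample version of Eq. **7**:

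$$\mathbf EA_n^2=1-p/n,\qquad\mathbf EB_n^2=p/n,\qquad\mathbf E(A_nB_n)=0.\tag{10}$$

By Fatou's lemma,

$$\mathbf E\bar A^2\le1-\kappa,\qquad\mathbf E\bar B^2\le\kappa.\tag{11}$$

Put $Z_n=A_n+B_n$. The sequence $Z_n^2$ is uniformly integrable, because $\mathbf EZ_n^2=1=\mathbf EZ^2$. So is $u(h_n)^2$, by A1 and A2. Also, $(\bar r,\bar b)\ne(0,0)$, by (C) and Eq. **8**.

***Identification of the limit.*** Let $(r,b)$ solve Eq. **7**, with splitting $(A,B)$. Let $(A_n^*,B_n^*)$ be the splitting of $Z_n$ for $(h_n,r,b)$. It converges to $(A,B)$ a.s. by continuity, and in $L^2$ by Eq. **6**. Monotonicity of $h_n'$ gives

$$(r_nA_n-rA_n^*)(b_nB_n-bB_n^*)\ge0.\tag{12}$$

Taking expectations and using Eq. **10**, we get

$$r_nb\,\mathbf E(A_nB_n^*)+rb_n\,\mathbf E(A_n^*B_n)\le rb\,\mathbf E(A_n^*B_n^*)\longrightarrow0.$$

Put $\Delta=\bar A-A=B-\bar B$. By Eqs. **7** and **11**, the two expectations on the left converge to

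$$\mathbf E(\bar AB)=\kappa-\mathbf E(\bar BB)\ge\tfrac12\mathbf E\Delta^2,\qquad \mathbf E(A\bar B)=1-\kappa-\mathbf E(A\bar A)\ge\tfrac12\mathbf E\Delta^2.$$

Since $r_nb+rb_n$ stays away from 0, we conclude that $\Delta=0$. Thus $(A_n,B_n)\to(A,B)$ a.s. There are now three cases.

- *$\bar r\ne r$ and $\bar b\ne b$.* Divide Eq. **12** by $|r_n-r|\,|b_n-b|$ and let $n\to\infty$. We find that $AB$ has a fixed sign, which is impossible.

- *$\bar r\ne r$ and $\bar b=b$.* Take $\tilde r$ strictly between $r$ and $\bar r$. If $A\ne0$, then $\tilde rA$ eventually lies between $r_nA_n$ and $rA_n^*$, so $h_n'(\tilde rA)\to bB$ by monotonicity. Hence $bB\in\partial f(\tilde rA)$, and this also holds if $A=0$. By (G), a.s. $\partial f(s)\subset\partial f(\tilde rs/r)$ for every $s$. Then $f$ is affine between $s$ and $\tilde rs/r$ for every $s$, and so on each side of 0. This contradicts A3.

- *$\bar r=r$.* Since $\mathbf P(B\ne0)>0$, (C) shows that $\bar b<\infty$ and $\bar bB\in\partial f(rA)$. By (G), a.s. $(\bar b/b)\,\partial f(s)\subset\partial f(s)$ for every $s$. At a point where $f$ has a nonzero derivative, this gives $\bar b=b$.

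Therefore $(\bar r,\bar b)=(r,b)$.

***Existence of a solution.*** Now assume the hypotheses of part (*ii*). We first show that $\bar r$ and $\bar b$ are finite. Suppose instead that $r_n+b_n\to\infty$, and pass to a subsequence on which $r_n/(r_n+b_n)\to\theta$. The variables

$$T_n=\frac{(r_nA_n)(b_nB_n)}{r_n+b_n}$$

have mean zero. By Eq. **5**, $T_n\ge-|u(h_n)|(|A_n|+|B_n|)$, and this lower bound is uniformly integrable by the Cauchy–Schwarz inequality. Fatou's lemma gives $\mathbf E\liminf T_n\le0$.

Because $f$ has a unique minimizer and $h_n\to f$, convexity gives $h_n(s)\ge\eta|s|-D$ for all $s$ and all large $n$. Here $\eta>0$ and $D$ depend on the outcome. For $t=h_n'(s)$, the subgradient inequality at $\pm1$ gives

$$st\ge h_n(s)+|t|-\max\{h_n(1),h_n(-1)\}.$$

Hence $\liminf T_n\ge\eta\theta|\bar A|+(1-\theta)|\bar B|$. So either $\bar A$ or $\bar B$ vanishes a.s. The other then equals $Z$, contrary to Eq. **11**.

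Thus $\bar r$ and $\bar b$ are finite and not both zero, and (C) gives $\bar b\bar B\in\partial f(\bar r\bar A)$.

- If $\bar r=0$, then $\bar B\in\bar b^{-1}\partial f(0)$ and $\mathbf E(Z-\bar B)^2\le1-\kappa$. Since $\partial f(0)=\lambda\,\partial\rho(\epsilon)$, this contradicts condition **3**.
- If $\bar b=0$, then $\bar r\bar A$ is the minimizer of $f$, so $\bar A$ is independent of $Z$. Then $\mathbf E\bar B^2\ge1$, contrary to Eq. **11**.

So $(\bar r,\bar b)\in(0,\infty)^2$, and $(\bar A,\bar B)$ is the corresponding splitting of $Z$. By Eq. **6**, $A_n^2$ and $B_n^2$ are uniformly integrable. Letting $n\to\infty$ in Eq. **10** gives Eq. **7**. ∎

**Return to the Original $\rho$.** Lemma 2 proves the assertions of Result 1 about **S1**. It remains to transfer the convergence to $\hat\beta$.

***Existence of a minimizer.*** Let $N\subset(0,\infty)^2$ be a compact neighborhood of $(r,b)$. Let $H_n$ be the event that there are $v\in L$ and $w\in L^\perp$ with

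$$w_i\in\partial f_i(v_i)\ \text{ for all }i,\qquad\big(\|v\|/\sqrt{n-p},\ \|w\|/\sqrt p\,\big)\in N.$$

Such a $v$ minimizes $\sum_if_i(v_i)$ on $L$. Let $H_{n,\tau}$ be the same event for the functions $f_i^\tau$.

If $H_{n,1/k}$ occurs for infinitely many $k$, then $H_n$ occurs, by compactness, Eq. **9**, and (C). Hence $\mathbf P(H_n)\ge\limsup_k\mathbf P(H_{n,1/k})$. We can therefore choose $\tau_n\le1/n$ with $\mathbf P(H_n)\ge\mathbf P(H_{n,\tau_n})-1/n$. By Lemma 2, $\mathbf P(H_n)\to1$.

***Uniqueness of the minimizer.*** Almost surely, any $p$ of the $\mathcal X_i$ are linearly independent. On $H_n$, a second minimizer $\tilde v$ would therefore differ from $v$ at every index of some set $J$ of size $n-p+1$. The nonnegative terms

$$f_i(\tilde v_i)-f_i(v_i)-w_i(\tilde v_i-v_i)$$

sum to zero. So for $i\in J$, $w_i$ is one of the countably many slopes of the affine pieces of $f_i$.

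Because $w\in L^\perp$, the vector $\sum_{i\in J}w_i\mathcal X_i$ lies in the span of the other $p-1$ rows. For each fixed $J$ and each fixed nonzero $(w_i)_{i\in J}$, this has probability zero. Outside a null set, then, $w$ vanishes on $J$, and hence everywhere by linear independence. This is impossible on $H_n$. So $v$ and $\hat\beta$ are a.s. unique on $H_n$, and $v$ depends only on $L$.

***The norm of $\hat\beta$.*** Write $\mathcal X=UW^{1/2}$ with $W=\mathcal X^\top\mathcal X$. Invariance of $\mathcal X$ under left rotations makes $U$ independent of $W$. The matrix $U$ determines $L$, $H_n$, and $v$. On $H_n$,

$$\|\hat\beta\|^2=(U^\top v)^\top W^{-1}(U^\top v),\qquad\|U^\top v\|=\|v\|.$$

The law of $W$ is invariant under orthogonal conjugation. Given $U$, the ratio $\|v\|^2/\|\hat\beta\|^2$ is therefore distributed as $1/(W^{-1})_{11}$. This is the squared distance from the first column of $\mathcal X$ to the span of the others, which is $\chi^2_{n-p+1}$. Consequently,

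$$\|\hat\beta\|=(1+\mathrm o_P(1))\,\frac{\|v\|}{\sqrt{n-p}}.$$

Since $N$ was arbitrary, $\|\hat\beta\|\to r$ in probability. This completes the proof of Result 1. ∎

---

1. Huber PJ (1973) Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann Stat* 1:799–821.
2. El Karoui N, Bean D, Bickel PJ, Lim C, Yu B (2013) On robust regression with high-dimensional predictors. *Proc Natl Acad Sci USA* 110:14557–14562.
3. El Karoui N (2013) Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: Rigorous results. arXiv:1311.2445.
4. El Karoui N (2018) On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab Theory Relat Fields* 170:95–175.
5. Donoho D, Montanari A (2016) High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probab Theory Relat Fields* 166:935–969.
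6. Asgari K, Montanari A, Saeed B (2025) Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.
7. Thrampoulidis C, Abbasi E, Hassibi B (2018) Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans Inf Theory* 64:5592–5628.
8. Gordon Y (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics (Springer, Berlin), Vol 1317, pp 84–106.
9. Stojnic M (2013) A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.
10. Bellec PC, Koriyama T (2023) Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
11. Amelunxen D, Lotz M, McCoy MB, Tropp JA (2014) Living on the edge: Phase transitions in convex programs with random data. *Inf Inference* 3:224–294.
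12. Amelunxen D, Lotz M (2017) Intrinsic volumes of polyhedral cones: A combinatorial perspective. *Discrete Comput Geom* 58:371–409.
13. Amelunxen D (2014) Measures on polyhedral cones: Characterizations and kinematic formulas. arXiv:1412.1569.
14. McCoy MB, Tropp JA (2014) From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput Geom* 51:926–963.
15. Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math J* 29:341–346.
16. Moreau J-J (1965) Proximité et dualité dans un espace hilbertien. *Bull Soc Math France* 93:273–299.
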